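# Rationing the Oracle: How Many Projections or Linear Optimizations Does Optimal Regret Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard methods for online convex optimization consult the feasible set in every round, through a projection, a separation query or a linear optimization. We determine how many such calls a deterministic learner needs in total over $T$ rounds in dimension $d$. Against adversarial convex losses, regret $2\sqrt T+1$ is attainable with $O(d^2\log T)$ projections or with $O(d^{5/2}\log T)$ linear optimizations. The same budgets give logarithmic regret for strongly convex and exp-concave losses. Once $T$ exceeds a fixed power of $d$, both bounds are tight up to powers of $\log(d\log T)$, even for linear losses, exact oracles and a regret target of $T^{9/10}$. Up to these factors, replacing projections by linear optimizations therefore multiplies the number of calls by $\sqrt d$.

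## 1 Introduction

In online learning over rankings, trees or flows, the expensive part of a round is access to the feasible set. Online gradient descent has optimal regret $O(\sqrt T)$ and computes $T$ projections [1]. Online Frank–Wolfe replaces them by $T$ linear optimization (LO) calls and has regret $O(T^{3/4})$ [2]. Recent work shows that this loss is unavoidable for dimension-free guarantees [3, 4], and determines the dimension-free trade-off for a total budget of calls [5].

These results do not settle what happens when the horizon is long compared with the dimension. In that regime, old oracle answers may stay useful for many rounds. This leads to the following question.

> *As a function of both $d$ and $T$, how many oracle calls are needed for optimal regret, and how does the answer depend on the oracle?*

We answer it for deterministic learners.

| Method | Losses | Regret | Total calls |
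|---|---|---|---|
| Online gradient descent [1] | convex | $O(\sqrt T)$ | $T$ projections |
| Online Frank–Wolfe [2] | convex | $O(T^{3/4})$ | $T$ LO |
| Lazy leader [6], in expectation, fixed $d$ | oblivious linear | $O(\sqrt T)$ | $O(\sqrt T)$ LO |
| Mhammedi [7] | convex | $\tilde O(\sqrt{dT}+d/r)$ | $\tilde O(T)$ separations |
| **Theorem 2** | convex | $2\sqrt T+1$ | $O(d^2\log T)$ projections, or $O(d^2\log(T/r))$ separations |
| **Theorem 3** | linear | $T^{9/10}$ | $\Omega(d^2\log T/\Lambda)$, any of the three oracles |
| **Theorem 2** | convex | $2\sqrt T+1$ | $O(d^{5/2}\log T)$ LO |
| **Theorem 4** | linear | $T^{9/10}$ | $\Omega(d^{5/2}\log T/\Lambda^3)$ LO |

*Table 1. Here $\Lambda=\log(d\log T)$, and $r$ is the radius of a ball inside the feasible set.*

The paper has three parts.

(i) *Toolkit for certifying points* (Section 3). **Inflate** uses $O(d\log^2d)$ LO calls to find either a useful cut or a feasible ball of radius $\Omega(1/\sqrt d)$, in suitable coordinates. **Follow** then keeps a moving point certified, at $O(d)$ calls per unit of distance.

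(ii) *Cached projections* (Section 4). Regret analyses use the optimality conditions of the projections only through their sum. We maintain that sum while projecting only onto the hull of points already known to be feasible. The run has $O(d\log T)$ epochs of $O(d)$ blocks. On average a block costs $O(1)$ projections or $O(\sqrt d)$ LO calls.

(iii) *Matching lower bounds* (Section 5). We make all stored answers useless about $d\log T/\Lambda$ times. Each time, the learner must pay about $d$ projections, or about $d^{3/2}/\Lambda^2$ LO calls.

**Related work.** Few calls are known to suffice for stochastic losses. Ito et al. [8] use $\mathrm{poly}(d,\log T)$ calls for stochastic linear bandits, against $\tilde O(T)$ in the adversarial case; see also [9]. For smooth exp-concave losses, Garber and Kretzu [10] obtain regret $\tilde O(d^{2/3}T^{2/3})$ with $O(T)$ LO calls. Lazy conditional gradient methods cache LO answers [11].

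The closest precursor of our upper bound is due to Hazan, Hu, Li and Li [12]. They run continuous exponential weights on an outer body, and either decompose its mean or cut it off. They also observe that each cut lowers the regret, which limits the number of cuts. Their method makes $O(dT\log T)$ calls. We use the same principle, and arrange that successful certifications lower the regret too.

**Inflate** combines Shor's space dilation [13] with an idea from nested convex body chasing [14]: the movement of a Steiner point is paid for by a drop in mean width. **Follow** is a center-of-gravity method. Our model, and the observation that a learner can play only in the hull of certified points, are as in [3, 5]. Resisting oracles go back to [15].

## 2 Preliminaries

**Online model.** Let $K$ be a nonempty compact convex subset of the Euclidean unit ball $B\subset\mathbb R^d$, and let $T\ge2$ be known. In round $t$ the learner may call an oracle. It then plays $x_t\in K$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $x_t$, with $\|g_t\|\le1$. The regret is $\sum_tf_t(x_t)-\min_{u\in K}\sum_tf_t(u)$. The set $K$ is accessible through one of three oracles.

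- A *projection* oracle returns the point of $K$ nearest to the query.
- An *LO* oracle returns a minimizer over $K$ of a linear function.
- A *separation* oracle confirms that the query is in $K$ or returns a separating hyperplane. In this case only, $K$ is promised to contain a ball of radius $r$.

The learner must be feasible for every admissible $K$ and all valid answers. Only oracle calls are counted. We write $P$ for the set of points returned or confirmed so far.

**Cones.** Fix $\delta\in(0,1]$ and put $K_\delta=K+\delta B$ and $r=\delta$. With a separation oracle, take $\delta=0$ and keep the promised $r$. Let $n=d+1$ and $\mathcal K=\mathrm{cone}(\{1\}\times K_\delta)$. We identify an affine function $a$ on $\mathbb R^d$ with the vector in $\mathbb R^n$ satisfying $a(u)=\langle a,(1,u)\rangle$. The dual cone of a set $V$ is $V^*=\{a:\langle a,v\rangle\ge0\ \forall v\in V\}$. A vector is *certified* if it lies in $\mathrm{cone}(\{1\}\times(P+\delta B))$.

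One LO call *tests a function* $y$. Minimizing $y$ over $K$, and hence over $K_\delta$, either shows $y\in\mathcal K^*$ or gives a certified $v$ with $\langle y,v\rangle<0$.

One projection or separation call *tests a vector* $q$. It either certifies $q$ or gives a nonzero $y\in\mathcal K^*$ with $\langle y,q\rangle\le0$. Indeed, if $q_0\le0$ take $y\equiv1$. Otherwise write $q=q_0(1,u)$ and query $u$. For separation the claim is immediate. If a projection returns $p$ with $\|p-u\|\le\delta$, then $q$ is certified. If not, take $y(x)=\langle p-u,x-u\rangle$.

**Exponential measures.** For a closed convex cone $\mathcal Q\supseteq\mathcal K$ and $F\in\mathbb R^n$, let
$$Z(\mathcal Q,F)=\int_{\mathcal Q}e^{-\langle F,z\rangle}dz .$$
If $Z$ is finite, let $\pi$ be the corresponding probability measure, with mean $c$ and covariance $\Sigma$. The *frame* of $(\mathcal Q,F)$ is the change of coordinates $z\mapsto\Sigma^{-1/2}z$ on vectors and $a\mapsto\Sigma^{1/2}a$ on functions. It preserves $\langle a,z\rangle$. We write $|\cdot|$ and $\mathbb B$ for the Euclidean norm and unit ball in the frame.

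**Lemma 1 (Properties of the frame).** *If $Z(\mathcal Q,F)<\infty$, then $F\in\mathcal Q^*$, and in the frame:*

*(a) $\langle F,c\rangle=n$, $|F|=\sqrt n$, $|c|\le2n$ and $F+\frac12\mathbb B\subseteq\mathcal Q^*$.*

*(b) If $y\ne0$ and $\langle y,c\rangle\le|y|/5$, then $\pi(\langle y,z\rangle\ge0)\le0.84$.*

*(c) If $|A|\le1/10$, then $\mathbb E_\pi e^{-\langle A,z\rangle}\le\exp(-\langle A,c\rangle+|A|^2)$.*

The proof is in Appendix A. It uses three facts from [16, Section 5]. A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies $\Pr(X\le0)\ge1/e$, has density at most $1$, and satisfies $\Pr(|X|>t)\le e^{1-t}$.

## 3 Toolkit for Certifying Points

Fix $(\mathcal Q,F)$ with $Z<\infty$ and work in its frame. A *cut* is a nonzero $y\in\mathcal K^*$ with $\langle y,c\rangle\le|y|/5$. Set $\rho=1/(45\sqrt n)$.

### 3.1 Inflate a ball around the mean

**Lemma 2 (Inflate).** *With $2n$ projection or separation calls, or $O(n\log^2n)$ LO calls, one can find either a cut or a finite certified set $V$ with $\mathrm{cone}(V)\supseteq c+\rho\mathbb B$.*

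With an LO oracle, we must eliminate every direction in which the certified cone is thin. These directions form a nonconvex set, so we measure progress by Gaussian width. For a compact set $U$, let $W(U)=\mathbb E\max_{a\in U}\langle g,a\rangle$ with $g\sim N(0,I_n)$. The maximizer $a(g)$ is almost surely unique. The next lemma, proved in Appendix B, says that a roughly central cut pays for a dilation.

**Lemma 3 (Cut and dilate).** *There is $\omega\in(0,1]$ of order $1/\log n$ with the following property. Let $U\subset\mathbb R^n$ be compact with $0\in U$, let $e$ be a unit vector, and put $U'=\{a\in U:\langle e,a\rangle\ge0\}$. If $X=\langle e,a(g)\rangle$ satisfies $\mathbb EX\le\frac12\mathbb E|X|$, then*
$$W\big((I+\omega ee^\top)U'\big)\le\Big(1+\frac{\omega}{4n}\Big)W(U).$$

**Proof of Lemma 2.** With projections or separations, test the vectors $c\pm e_i/5$. A rejection gives a cut. Otherwise their convex hull contains $c+\mathbb B/(5\sqrt n)$.

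With LO calls, start from $V=\emptyset$ and $M=I$. Repeat the following while $\mathrm{cone}(V)\not\supseteq c+\rho\mathbb B$. Put
$$\Theta=\{a\in V^*:\ |a|\le1,\ \langle a,c\rangle\le2\rho|a|\}.$$

*The set $\Theta$ contains a ball.* By separation, some unit vector $a_0\in V^*$ has $\langle a_0,c\rangle<\rho$. Consider $a=a_0/2+\frac{\rho}{16n}(F+b)$ with $|b|\le1/2$. By Lemma 1(a), $a\in V^*$, $0.49\le|a|\le0.51$ and $\langle a,c\rangle\le5\rho/8$. So $\Theta$ contains a ball of radius $\rho/(32n)$.

*The query.* Let $a$ maximize $\langle g,Ma\rangle$ over $\Theta$, and put $m=\mathbb E|a|>0$. Averaging over the sphere gives a unit vector $\theta$ with $\mathbb E|\langle a,\theta\rangle|\ge m/\sqrt{2n}$. Let $s=\mathrm{sign}\langle a,\theta\rangle$, so that $|\mathbb E[sa]|\ge m/\sqrt{2n}$. One of the two vectors $y=\mathbb E[(1\pm s/2)a]$ therefore has $|y|\ge m/(2\sqrt{2n})$. It satisfies
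$$\langle y,c\rangle\le3\rho m\le6\sqrt{2n}\,\rho\,|y|\le|y|/5 .$$
Test $y$. If $y\in\mathcal K^*$, return it as a cut. Otherwise add the certified $v$ with $\langle y,v\rangle<0$ to $V$.

*The update.* The inequality $\langle y,v\rangle<0$ gives $\mathbb E\langle a,v\rangle\le\frac12\mathbb E|\langle a,v\rangle|$. So Lemma 3 applies to $U=M\Theta$ and $e=M^{-\top}v/|M^{-\top}v|$. Replace $M$ by $(I+\omega ee^\top)M$.

After $k$ iterations, $\det M=(1+\omega)^k$, so $\|M\|_{\rm op}\ge(1+\omega)^{k/n}$. Also $W(M\mathbb B)\ge\|M\|_{\rm op}/2$. If the loop has not ended, then
$$\frac{\rho}{64n}(1+\omega)^{k/n}\le W(M\Theta)\le\sqrt n\Big(1+\frac\omega{4n}\Big)^k.$$
Since $\log(1+\omega)\ge\omega/2$, this forces $k=O(n\log n/\omega)=O(n\log^2n)$. The procedure uses only expectations over $g$, so it is deterministic. ∎

### 3.2 Follow a moving target

**Lemma 4 (Follow).** *Let $V$ be finite and certified, with $\mathrm{cone}(V)\supseteq c+\rho\mathbb B$. Suppose targets $q_0=c,q_1,\dots,q_k\in c+\frac1{20}\mathbb B$ arrive one at a time. One can certify each on arrival, or stop with a cut, using $k$ projection or separation calls, or $O(n\log n+n\sum_j|q_j-q_{j-1}|)$ LO calls.*

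**Proof.** With projections or separations, test each target. A rejection gives a cut. For LO calls, define
$$\Psi(q)=\log\int_{V^*}e^{-\langle a,q\rangle}da .$$
This function is finite exactly on the interior of $\mathrm{cone}(V)$ and tends to infinity at its boundary. Its gradient is $-y$, where $y$ is the mean of the corresponding measure on $V^*$. Homogeneity gives $\langle y,q\rangle=n$.

Move $q$ along the polygonal path through the targets as long as $|y|<10n$. Then $\Psi$ rises by at most $10n$ per unit of distance, so $q$ stays in $\mathrm{cone}(V)$.

Whenever $|y|\ge10n$, pause and test $y$. We have $\langle y,c\rangle\le n+|y|/20\le|y|/5$, so $y$ is a cut if $y\in\mathcal K^*$. Otherwise add the returned $v$ to $V$. This removes from $V^*$ a halfspace containing the mean, which has mass at least $1/e$. Hence $\Psi$ falls by at least $1/3$.

Initially $\langle a,c\rangle\ge\rho|a|$ on $V^*$, so $\Psi(c)\le\log(n!\,\rho^{-n}\mathrm{vol}\,\mathbb B)$. At all times $V^*\supseteq F+\frac12\mathbb B$, and $\langle a,q\rangle\le3n$ on this ball. So $\Psi(q)\ge\log(2^{-n}\mathrm{vol}\,\mathbb B)-3n$. These two bounds differ by $O(n\log n)$, which proves the count. ∎

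## 4 Cached Projections

A *request* is a convex quadratic $\psi_t$ with $\|\nabla\psi_t\|\le G$ on $K$. It may depend on earlier answers. Its exact minimizer $x$ over $K$ satisfies $\langle\nabla\psi_t(x),x-u\rangle\le0$ for every $u\in K$. We provide this inequality in aggregate.

**Theorem 1 (Aggregate optimality).** *Let $0<\varepsilon\le GT$. Algorithm 1 answers $T$ requests with points $\hat x_t\in K$ such that*
$$\sum_{t=1}^{T}\langle\nabla\psi_t(\hat x_t),\hat x_t-u\rangle\le2\varepsilon\qquad\text{for all }u\in K.$$
*It makes $O(d^2\log\frac{2GT}{\varepsilon})$ projection calls, $O(d^2\log\frac{2GT}{\varepsilon r})$ separation calls, or $O(d^{5/2}\log\frac{2GT}\varepsilon)$ LO calls.*

The algorithm stores the slack in this inequality as an affine function $F$ of $u$. It keeps $F$ nonnegative on $K$ by keeping $Z(\mathcal Q,F)$ finite.

**Algorithm 1 (Cached projections).** Set $\gamma=1/160$, $\sigma=\rho/8$ and $\delta=\varepsilon/(GT)$, or $\delta=0$ for separation. Start from $\mathcal Q=\mathrm{cone}(\{1\}\times2B)$ and $F\equiv\varepsilon$. Each request arrives with weight $1$. Repeat the following *epoch*.

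1. Compute the frame of $(\mathcal Q,F)$ and the mean $c$. Set $A=0$ and $k=0$. Run **Inflate**.
2. While $|A|^2+k\sigma^2<\gamma^2$, run a *block*:
   - Certify $c-8A$ with **Follow**, and set $\Delta=0$.
   - While $|\Delta|<\sigma$, take the pending request $\psi_t$ and do the following.
     - Let $x$ minimize $\psi_t$ over $\mathrm{conv}(P)$, and put $a(u)=\langle\nabla\psi_t(x),u-x\rangle+\delta G$.
     - Let $\lambda$ be the largest number, at most the request's remaining weight, with $|\Delta+\lambda a|\le\sigma$.
     - Add $\lambda a$ to $\Delta$, subtract $\lambda$ from the weight, and record $(\lambda,x)$.
     - If the weight is now zero, answer with $\hat x_t=\sum\lambda x$, summed over this request's records.
   - Add $\Delta$ to $A$ and increase $k$ by one.
3. Add $A$ to $F$.

If either tool returns a cut $y$, replace $\mathcal Q$ by $\{z\in\mathcal Q:\langle y,z\rangle\ge0\}$ and go directly to step 3.

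**Proof of Theorem 1.** Cuts preserve $\mathcal Q\supseteq\mathcal K$. Consider an epoch that starts with $Z<\infty$. Let $\Delta_j$ be the increment in its $j$th completed block, and let $A_j=\Delta_1+\dots+\Delta_j$.

*Progress in a block.* By optimality of $x$, each function $a$ is nonnegative on $P+\delta B$. So $\Delta_j$ is nonnegative on $c+\rho\mathbb B$ and at $c-8A_{j-1}$. Since $|\Delta_j|=\sigma$,
$$\langle\Delta_j,c\rangle\ge8\sigma^2,\qquad\langle\Delta_j,c\rangle\ge8\langle\Delta_j,A_{j-1}\rangle=4\big(|A_j|^2-|A_{j-1}|^2-\sigma^2\big).$$
Averaging the two inequalities and summing over $j$ gives
$$\langle A_k,c\rangle\ge2\big(|A_k|^2+k\sigma^2\big).\tag{1}$$

*Progress in an epoch.* The increment accumulated since the start of the epoch always has norm at most $\gamma+\sigma\le1/80$. If the epoch ends without a cut, then (1) and Lemma 1(c) show that $Z$ is multiplied by at most $e^{-\gamma^2}$. If it ends with a cut, then $|A|<\gamma$ and $\langle A,c\rangle\ge0$. By Cauchy–Schwarz and Lemma 1(b,c), the factor is then at most $\sqrt{0.84}\,e^{2\gamma^2}<e^{-\gamma^2}$. In particular, $Z$ stays finite.

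*Number of calls.* Initially $Z=d!\,\mathrm{vol}(2B)\,\varepsilon^{-n}$. Each $a$ is at most $4G$ on $K_\delta$, and the total weight is at most $T$. So at all times
$$Z\ge d!\int_{K_\delta}F(u)^{-n}du\ge d!\,\mathrm{vol}(rB)\,(\varepsilon+4GT)^{-n}.$$
Hence there are $O(d\log(2/r)+n\log(1+4GT/\varepsilon))$ epochs. Each has at most $\lceil\gamma^2/\sigma^2\rceil\le6n$ blocks, and consecutive targets are $8\sigma=\rho$ apart. By Lemmas 2 and 4, an epoch costs $O(n)$ projection or separation calls, or $O(n\log^2n+n^2\rho)=O(n^{3/2})$ LO calls. Every pass through the innermost loop answers a request or ends a block, so all requests are answered.

*The inequality.* When the last request is answered, Lemma 1(c) gives $Z(\mathcal Q,F+A+\Delta)<\infty$. Thus $F+A+\Delta$ is nonnegative on $K$. Summing over all records, this says
$$\sum\lambda\,\langle\nabla\psi_t(x),x-u\rangle\le\varepsilon+\delta GT\le2\varepsilon .$$
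For a convex quadratic $\psi_t$, the map $x\mapsto\langle\nabla\psi_t(x),x-u\rangle$ is convex. Jensen's inequality completes the proof. ∎

**Theorem 2 (Regret).** *With $O(d^2\log T)$ projection calls, $O(d^2\log(T/r))$ separation calls, or $O(d^{5/2}\log T)$ LO calls, a deterministic learner attains the following regret. Here $\mu\in(0,1]$ is known.*

*(a) $2\sqrt T+1$ for convex losses.*

*(b) $\frac{1+\log T}{2\mu}+1$ for $\mu$-strongly convex losses.*

*(c) $\frac{d\log(1+T)}{2\mu}+3$ if $f_t(u)\ge f_t(x_t)+\langle g_t,u-x_t\rangle+\frac\mu2\langle g_t,u-x_t\rangle^2$ on $K$. Exp-concave losses satisfy such an inequality [17].*

**Proof.** Take $\varepsilon=1/2$, and let $x_1$ be any point of $P$ when the first block opens. After round $t$, submit $\psi_t(x)=\langle g_t,x\rangle+\frac12\|x-x_t\|_{H_t}^2$ and set $x_{t+1}=\hat x_t$. Expanding the squares and using Young's inequality gives
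$$\langle g_t,x_t-u\rangle\le\tfrac12\|x_t-u\|_{H_t}^2-\tfrac12\|x_{t+1}-u\|_{H_t}^2+\tfrac12\|g_t\|_{H_t^{-1}}^2+\langle\nabla\psi_t(x_{t+1}),x_{t+1}-u\rangle .$$
The last terms sum to at most $1$ by Theorem 1. The rest is the usual analysis [1, 17].

For (a), take $H_t=\frac{\sqrt T}2I$ and telescope. For (b), take $H_t=\mu tI$. Strong convexity cancels the terms $\frac12\|x_t-u\|^2_{H_t-H_{t-1}}$. For (c), take $H_t=\mu(I+\sum_{s\le t}g_sg_s^\top)$. The same cancellation leaves $2\mu+\frac12\sum_t\|g_t\|^2_{H_t^{-1}}\le2+\frac d{2\mu}\log(1+T)$. In all three cases $G=O(T)$. ∎

## 5 Lower Bounds

Recall that $\Lambda=\log(d\log T)$. In both theorems $d\ge4$ and $T\ge d^C$, for a large absolute constant $C$. The learner is deterministic, makes at most $N$ calls, and guarantees regret at most $T^{9/10}$ for linear losses.

**Theorem 3 (Any oracle).** *For each of the three oracles, $N=\Omega(d^2\log T/\Lambda)$. For separation this holds whenever $r\le1/(10\sqrt d)$.*

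**Theorem 4 (Linear optimization).** *For the LO oracle, $N=\Omega(d^{5/2}\log T/\Lambda^3)$.*

We begin with three reductions.

*Scaling.* We may assume $N\le d^3\log T$. Put $\ell=\lfloor c_0\log T/\Lambda\rfloor$ for a small constant $c_0$. Then $\ell\ge1$ if $C$ is large. It suffices to force regret $Te^{-O(\Lambda)}$ on an instance whose radius and gradients are $e^{O(\ell\Lambda)}$, with absolute implied constants. After rescaling, the regret exceeds $T^{9/10}$ if $c_0$ is small.

*Linearization.* We may use convex losses and show the learner their linearizations at the played points. This does not decrease the regret.

*Certified plays.* With an LO oracle, the learner must play in $\mathrm{conv}(P)$, because all answers so far are valid for that set. Similarly, if $B_0\subseteq K$ is a ball of radius at least $r$, then with any of the three oracles it must play in $\mathrm{conv}(P\cup B_0)$.

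### 5.1 A clock that expires old answers

Let $\Gamma=\{(s,y):0\le s\le1,\ s^2\le y\le1\}$. The first $2m$ coordinates of a point form a *clock* $(s_i,y_i)_{i\le m}\in\Gamma^m$. Time is divided into *levels* $k=1,\dots,\ell$, each consisting of *stages* $(k,1),\dots,(k,m)$. Given $\beta\ge1$, put $b=4\beta(N+1)$ and $w_k=b^{-k}$.

We maintain intervals $I_1,\dots,I_m$, initially $[0,1]$. At the start of stage $(k,i)$, the $s_i$-values of the points in $P$ split $I_i$ into at most $N+1$ pieces. Let $o$ be the midpoint of the longest piece. Its distance from all these values, and from the ends of $I_i$, is at least $w_{k-1}/(2N+2)=2\beta w_k$. Replace $I_i$ by $[o-w_k/2,\,o+w_k/2]$. During the stage, use the affine function
$$\Phi=\frac{y_i-2os_i+o^2}{w_k^2}=\frac{(y_i-s_i^2)+(s_i-o)^2}{w_k^2}.$$
It is nonnegative on $\Gamma^m$, and its gradient has norm at most $3b^{2\ell}$. A *final clock* is a point $(s_i,s_i^2)_{i\le m}$ with each $s_i$ in the last interval $I_i$.

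**Lemma 5 (Expiry).** *In stage $(k,i)$, a final clock has $\Phi\le1/4$. A point that entered $P$ in an earlier stage, of level $k'\le k$, has $\Phi\ge\beta^{k-k'+1}$.*

**Proof.** The first claim holds because the intervals are nested. If $k'=k$, then $\Phi\ge4\beta^2$. If $k'<k$, the point's $s_i$-value is at least $2\beta w_{k'+1}$ from the center chosen in stage $(k'+1,i)$. It is therefore at least $\beta w_{k'+1}$ from the present center. So $\Phi\ge\beta^2b^{2(k-k'-1)}\ge\beta^{2(k-k')}\ge\beta^{k-k'+1}$. ∎

### 5.2 Each stage needs many new points

**Proof of Theorem 3.** Let $m=\lfloor d/3\rfloor$ and $\beta=2m^2\ell$. Let $K$ be the product of $\Gamma^m$ with the unit ball in the remaining $d-2m\ge m$ coordinates, which we call $z$. Its radius is at most $\sqrt d$. It contains the ball $B_0$ of radius $1/10$ centered at $((\frac12,\frac34)^m,0)$. On $B_0$ we have $y_i-s_i^2\ge1/4$, so $\Phi\ge b^2/4\ge\beta$.

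Each stage lasts $h=\lfloor T/(m\ell)\rfloor$ rounds. The loss in round $t$ is
$$\Phi/\beta-\langle\theta_t,z\rangle .$$
Here $\theta_t$ is a unit vector orthogonal to the $z$-parts of all points that have entered $P$ in the current stage. Within a stage it changes only when a point enters. Once $m$ points have entered, we set $\theta_t=0$ for the rest of the stage. By Lemma 5 the loss is nonnegative on $P\cup B_0$, and hence at the learner's play.

Suppose $N<m^2\ell$. Then some stage has fewer than $m$ calls, so it contains at least $h/m$ consecutive rounds with the same unit vector $\theta_t$. At one end of this run, the partial sum $\bar\theta=\sum_t\theta_t$ has norm at least $h/(2m)$. Replace all later losses by zero.

The comparator with a final clock and $z=\bar\theta/\|\bar\theta\|$ has total loss at most
$$\frac T{4\beta}-\frac h{2m}\le-\frac T{8m^2\ell}.$$
After scaling, this contradicts the regret guarantee. So $N\ge m^2\ell$. ∎

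The proof of Theorem 4, in Appendix C, adds two ingredients. First, the losses gradually reveal a Gaussian comparator, while the oracle answers with points near its conditional mean. These answers turn out to be exactly optimal for the final body. Second, every answer carries one of $m$ labels, and the loss penalizes putting more than weight $1/m$ on a label. A fresh answer can then move the learner only slightly. Each stage reveals about $d/\Lambda^2$ new directions, and keeping up requires $\Omega(\sqrt d)$ calls per direction on average.

## 6 Conclusion

For long horizons, optimal regret costs a deterministic learner $d^2\log T$ projections or $d^{5/2}\log T$ linear optimizations, up to powers of $\log(d\log T)$. Two limitations remain. First, we count only oracle calls. Algorithm 1 uses exact moments, and the LO version of **Inflate** optimizes over a nonconvex set, so we make no claim about running time. Second, the lower bounds do not cover randomized learners with guarantees in expectation. The body in Theorem 4 depends on the learner's queries, and we do not know whether random queries can lower the exponent $5/2$ for convex losses.

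## A Missing proofs in Section 2

**Proof of Lemma 1.** Suppose a nonzero $z\in\mathcal Q$ had $\langle F,z\rangle\le0$. The translates of a small ball in $\mathcal Q$ by positive integer multiples of $z$ would then make $Z$ infinite. So $F$ is positive on $\mathcal Q\setminus\{0\}$.

(a) Differentiate $\log Z(\mathcal Q,\lambda F)=\log Z(\mathcal Q,F)-n\log\lambda$ twice at $\lambda=1$. This shows that $\langle F,z\rangle$ has mean $n$ and variance $n$ under $\pi$, which gives the first two claims.

Now take $v\in\mathcal Q$ with $\langle F,v\rangle=1$. The restriction of $\pi$ to $\mathcal Q+v$ is $e^{-1}$ times the translate of $\pi$ by $v$. So for every unit vector $\theta$,
$$1=\mathbb E_\pi\langle\theta,z-c\rangle^2\ge e^{-1}\big(1+\langle\theta,v\rangle^2\big).$$
Hence $|v|\le2\langle F,v\rangle$ on $\mathcal Q$. This gives the other two claims.

(b) The variable $X=\langle y,z-c\rangle/|y|$ is log-concave with mean $0$ and variance $1$. So $\Pr(X\ge-1/5)\le1-1/e+1/5<0.84$.

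(c) For such a variable, the tail bound gives $\mathbb E|X|^j\le e\,j!$. For $0\le s\le1/10$, it follows that $\mathbb Ee^{-sX}\le1+s^2/2+es^3/(1-s)\le e^{s^2}$. ∎

## B Missing proofs in Section 3

**Proof of Lemma 3.** Write $g=g_\perp+se$, where $s$ has the standard normal density $\varphi$. Let $L=C_1\sqrt{\log n}$, $\omega=1/(6L^2)$ and $\tau=(\mathbb E[s^2;|s|>L/2])^{1/2}$. Choose the constant $C_1$ so that $L\ge1$ and
$$3\tau(6L\sqrt n+1)\le1/(4n).\tag{2}$$
Let $R=\max_{a\in U}|a|$. Since $0\in U$, we have $W(U)\ge R/\sqrt{2\pi}\ge R/3$.

Let $h$ and $\tilde h$ be the support functions of $U$ and $U'$, and put $D=h-\tilde h$. Then $0\le D\le R|g|$ and $\mathbb ED=W(U)-W(U')$. Almost everywhere, $\partial_sh=X$ and $\tilde X:=\partial_s\tilde h\in[0,R]$. Put $J=\mathbb E[|s|D]$.

*The cut.* For fixed $g_\perp$ and any $s_0\in(-\infty,\infty]$, integration by parts gives
$$\int_{-\infty}^{s_0}(\tilde X-X)\varphi\,ds=-D(s_0)\varphi(s_0)-\int_{-\infty}^{s_0}sD\varphi\,ds\le\int_{-\infty}^\infty|s|D\varphi\,ds,$$
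where the boundary term vanishes if $s_0=\infty$. That case gives $\mathbb E\tilde X\le\mathbb EX+J$.

By convexity, $X$ is nondecreasing in $s$. So, up to a null set, $\{s:X<0\}$ is empty or of the form $(-\infty,s_0)$. Using this $s_0$ and $\tilde X\ge0$ gives $\mathbb EX_-\le J$. The hypothesis says $\mathbb EX_+\le3\mathbb EX_-$, so $\mathbb EX\le2J$. Splitting $J$ at $|s|=L$ and applying Cauchy–Schwarz, we obtain
$$\mathbb E\tilde X\le3J\le3L\,\mathbb ED+3R\sqrt n\,\tau.\tag{3}$$

*The dilation.* The dilated set has support function $\tilde h(g_\perp+s'e)$, where $s'=(1+\omega)s$. By convexity, this exceeds $\tilde h(g)$ by at most $\omega s\tilde X(g_\perp+s'e)$. On $[-L,L]$, the density of $s'$ is at most $e^{\omega L^2}\varphi\le2\varphi$. If $|s'|>L$, then $|s|>L/2$. Together with (3), this yields
$$W\big((I+\omega ee^\top)U'\big)-W(U')\le\omega\big(2L\,\mathbb E\tilde X+R\tau\big)\le\mathbb ED+\omega R\tau(6L\sqrt n+1).$$
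The lemma follows from $W(U')+\mathbb ED=W(U)$, the bound $R\le3W(U)$, and (2). ∎

## C Missing proofs in Section 5

**Proof of Theorem 4.** Let $m=\lfloor d/4\rfloor$. Let $L=C_2\sqrt\Lambda\ge4$ for a large constant $C_2$, and put $h=\lfloor m/(144L^4)\rfloor$. If $h=0$, then $\sqrt d=O(\Lambda)$ and Theorem 3 already gives the claim. So assume $h\ge1$.

Each stage consists of $h$ *steps*. A level thus has $H=mh$ steps, and there are $S=\ell H$ steps in total. Each step lasts $\lfloor T/S\rfloor$ rounds, and leftover rounds have zero loss. We assume $N\le S\sqrt m$ and derive a contradiction. This suffices because $S\sqrt m=\Omega(d^{5/2}\log T/\Lambda^3)$. Set
$$M=6L\sqrt{mH},\qquad\beta=L\big(L\sqrt{2H}+2S\sqrt m\big).$$
The choice of $h$ gives $3L^2\sqrt H\le m/4$ and $M\le m^{3/2}/8$.

A point consists of a clock in $\Gamma^m$, a *position* $z\in\mathbb R^m$, and a *label vector* $p$ in the probability simplex of $\mathbb R^m$. Any remaining coordinates are zero.

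**The losses.** Draw independent vectors $\xi_1,\dots,\xi_S\sim N(0,I_m)$. For a step $j$ in level $k$, put $\eta_j=(2H)^{-k/2}$. Let $\bar z_j=\sum_{i\le j}\eta_i\xi_i$ and $z^*=\bar z_S$. Summing over levels gives
$$\sum_{i\ge j}\eta_i^2\le2H\eta_j^2.\tag{4}$$
Throughout step $j$ the loss is
$$f_j=\Phi+M\sum_{i=1}^m\Big(p_i-\frac1m\Big)_+-G_j(z),\qquad G_j(z)=\frac{\langle\xi_j,z-\bar z_{j-1}\rangle}{\eta_j}.$$

**The oracle.** Maintain a convex set $Q\subset\mathbb R^m$, initially the ball of radius $2\sqrt m$ around the origin. Let $B_j$ be the ball of radius $L\sqrt{2H}\,\eta_j$ around $\bar z_j$. For a query $(q_{\rm clock},q_z,q_p)$ in step $j$, form a *candidate* by minimizing separately:

- $q_{\rm clock}$ over the product of the arcs $\{(s,s^2):s\in I_i\}$;
- $q_z$ over $Q\cap B_j$, obtaining $\hat z$;
- $q_p$ over the vertices of the simplex.

Replace $Q$ by $\{z\in Q:\langle q_z,z\rangle\ge\langle q_z,\hat z\rangle\}$. Return the best of the candidate and all earlier answers, breaking ties in favor of the oldest. Abort if $Q\cap B_j$ is empty, or if a step begins with $\|\xi_j\|>2\sqrt m$.

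The arcs and $Q$ only shrink. So on any given query, every later candidate is no better than that query's candidate in each of the three parts. All answers are therefore exact minimizers over $\mathrm{conv}(P)$, at every later time. Until an abort, the transcript is thus that of a valid instance, with radius at most $3\sqrt m$ and gradients $e^{O(\ell\Lambda)}$. In particular, the learner makes at most $N$ calls and plays in $\mathrm{conv}(P)$.

**A good outcome.** We show that the following events hold together with positive probability.

1. The point $z^*$ always lies in $Q$, and $Q\cap B_j$ is nonempty at every call.
2. $\|\bar z_j-\bar z_i\|\le2\eta_j\sqrt{m(j-i)}$ whenever steps $i+1,\dots,j$ lie in one stage.
3. $G_j(z)\le L\|z-\bar z_{j-1}\|/\eta_j$ for every $j$ and every point that entered $P$ before step $j$.
4. $\sum_jG_j(z^*)\ge3Sm/4$.

A standard Gaussian in $\mathbb R^m$ has norm above $2\sqrt m$ with probability at most $e^{-m/2}\le e^{-L^2/2}$. This bounds each failure in event 2. By (4), it also bounds the probability that $z^*$ is outside the initial $Q$.

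At a call in step $j$, the state is determined by $\xi_1,\dots,\xi_j$. Conditionally on these, $z^*$ is Gaussian with mean $\bar z_j$ and covariance at most $2H\eta_j^2I$. The part removed from $Q$ is convex and disjoint from $B_j$, by the choice of $\hat z$. The same is true of all of $Q$ if $Q\cap B_j=\emptyset$. Such a set lies in a halfspace at distance at least $L\sqrt{2H}\,\eta_j$ from $\bar z_j$. It therefore contains $z^*$ with conditional probability at most $e^{-L^2/2}$.

Each inequality in event 3 also fails with probability at most $e^{-L^2/2}$, because $\xi_j$ is independent of the earlier steps. Altogether there are $O(S^2+SN)=e^{O(\Lambda)}$ possible failures. So events 1–3 hold with probability at least $3/4$ if $C_2$ is large.

Finally,
$$\sum_jG_j(z^*)=\sum_j\|\xi_j\|^2+\sum_{j<i}\frac{\eta_i}{\eta_j}\langle\xi_j,\xi_i\rangle .$$
The terms are uncorrelated. The sum has mean $Sm$ and, by (4), variance at most $Sm(2+2H)\le4S^2m$. By Chebyshev's inequality, event 4 fails with probability at most $64/m<1/4$.

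Fix an outcome satisfying all four events. No abort occurs. Let $u^*$ consist of a final clock, the position $z^*$ and the uniform label vector. Define $K=\mathrm{conv}(P\cup\{u^*\})$, with $P$ taken at the end of step $S$. By event 1, $u^*$ is no better than the candidate on any query. So every answer was an exact minimizer over this fixed set $K$.

**The regret.** Consider a round of step $j$, in level $k$. The points of $P$ are of three kinds.

*Points from earlier stages.* Suppose the point entered in step $i$, of level $k'$. By event 2, $\|z-\bar z_{j-1}\|\le\eta_i(L\sqrt{2H}+2S\sqrt m)$. Event 3 and Lemma 5 then give
$$G_j(z)\le\beta(2H)^{(k-k')/2}\le\beta^{k-k'+1}\le\Phi .$$

*Points from earlier steps of this stage.* By event 2, $\|z-\bar z_{j-1}\|\le\eta_j(L\sqrt{2H}+2\sqrt H)\le3L\sqrt H\,\eta_j$. Event 3 gives $G_j(z)\le3L^2\sqrt H\le m/4$.

*Points from this step.* The same distance bound and $\|\xi_j\|\le2\sqrt m$ give $G_j(z)\le M$. If step $j$ has $N_j$ calls, these points carry at most $N_j$ labels. In a convex combination with label vector $p$, their total weight is therefore at most $N_j/m+\sum_i(p_i-1/m)_+$.

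The functions $\Phi$ and $G_j$ are affine, and $\Phi\ge0$ on $P$. So every play in step $j$ has loss at least $-m/4-MN_j/m$. On the other hand, Lemma 5 and event 4 give $\sum_jf_j(u^*)\le S/4-3Sm/4$. The regret is thus at least
$$\Big\lfloor\frac TS\Big\rfloor\Big(\frac{Sm}4-\frac{MN}m\Big)\ge\Big\lfloor\frac TS\Big\rfloor\frac{Sm}8\ge\frac{Tm}{16}.$$
After scaling, this exceeds $T^{9/10}$, a contradiction. ∎
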